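# Improperly Learning Linear Classifiers under Weighted Feature Deletion is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is trained on complete data may later have to operate with missing features. Dekel and Shamir (2008) model this with an adversary who zeroes any set of features whose total value fits a budget. We prove that, unless NP = RP, no polynomial-time learner attains risk $1/2-\alpha$ in this model, for any constant $\alpha>0$. This holds even if a linear classifier has zero risk, its weight vector is given, and the learner may output any circuit. The hard instances use exponentially large values and weights. Next, we consider any family of efficiently recognizable deletion adversaries that is closed under adding copies of features and undeletable features. We show that linear classifiers are efficiently learnable exactly when the optimal attack is efficiently computable. When all features have equal value, we prove the same hardness for quadratic classifiers with small weights. We also prove hardness of attaining risk $1/5$ for ReLU networks that tolerate any constant multiple of the budget. Finally, if the classifier is told which features are missing, risk $1/5$ remains unattainable in the weighted linear problem unless NP ⊆ P/poly.

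## 1. Introduction

The data used to train a classifier is often better than the data it meets after deployment. A diagnosis system may be trained on patients who underwent every test, and then applied to patients for whom some results never arrive. Dekel and Shamir (2008) proposed a worst-case model of this situation. Each feature has a value, and an adversary who sees the instance deletes features whose total value is within a budget. The learner must prepare for every such deletion.

Their linear programming approach is exact when all values are zero or one. For general values it is approximate, because the adversary's best move is a knapsack problem. This leaves the basic question open. If some linear classifier withstands the adversary, can we efficiently learn a classifier that does too?

The hardness of knapsack does not answer this question. A learner is not required to compute attacks, to evaluate its own risk, or even to output a linear classifier. It could impute the missing entries, take a vote over many models, or retrain on the surviving features. Learners with this freedom are called *improper*. They are known to escape NP-hardness in other settings, and lower bounds against them usually rest on cryptographic or average-case assumptions.

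We show that here the freedom does not help. Beating the trivial risk of $1/2$ by any constant is NP-hard under randomized reductions, whatever the form of the output (Thm. 1). This is so even when the bias term is the only unknown parameter. The reason is general: under a closure condition on the adversaries, any efficient learner for linear classifiers can be turned into an efficient optimal attack (Thm. 2).

Thm. 1 needs large numbers, and it fails if the target tolerates a slightly larger budget than the learner must. Neither restriction is inherent in the method. With small numbers, the same hardness holds for linear classifiers under overlapping budgets (Cor. 1), and for quadratic classifiers when all features have equal value (Thm. 3). For ReLU networks, attaining risk $1/5$ is hard even with any constant ratio between the two budgets (Thm. 4). We also treat classifiers that can tell a missing feature from a zero, under the assumption NP ⊄ P/poly (Thm. 5).

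The main idea is that we can sample attacked instances without knowing the attack. Zeroing one bit in a long block of random bits barely changes the distribution of the block. We design distributions in which the only visible trace of an attack is its net effect on a few linear scores. We can then sample instances with any scores we like and ask the learned classifier to label them. Its answers reveal which scores the adversary can reach, and this information is NP-hard to obtain.

### 1.1. Related Work

Globerson and Roweis (2006) studied the deletion of a fixed number of features, and Dekel and Shamir (2008) added feature values. For general perturbations, Montasser et al. (2019) showed that improper learners can succeed where all proper learners fail. The sample complexity of improper learning was recently sharpened by Montasser (2026) and by Hanneke and Shaeiri (2026). Our concern is running time.

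The closest work is that of Montasser et al. (2020). They learn halfspaces robustly using a separation oracle for the perturbation set, and the algorithmic direction of Thm. 2 follows their approach. Their converse starts from an algorithm that evaluates the robust loss, so it does not constrain arbitrary learners. Awasthi et al. (2019) relate attacks to robust learning for polynomial classifiers, and prove NP-hardness for proper learning of quadratic classifiers under $L_\infty$ noise. Bubeck et al. (2019) and Degwekar et al. (2019) obtain lower bounds for improper robust learning on specially designed tasks, under cryptographic assumptions or in the statistical query model. To our knowledge, NP-hardness of improper robust learning was not known for linear classifiers under feature deletion.

In ordinary learning, NP-hardness results typically restrict the form or size of the hypothesis (Pitt & Valiant, 1988; Hirahara, 2022). Unrestricted results use stronger assumptions (Kearns & Valiant, 1994; Daniely, 2016; Tiegel, 2023), and Applebaum et al. (2008) identify barriers to removing them. We exploit a guarantee that ordinary learners do not give, namely correctness on instances that are hard to find. Our results therefore say nothing about ordinary learning.

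Several of our tools are borrowed. Goldreich and Goldwasser (2000) hide a short shift in noise. Recovering a vector from partial information about its inner products is in the spirit of Goldreich and Levin (1989). We also use the selector argument of Selman (1979) and the minimax argument of Lipton and Young (1994).

## 2. A Hardness Result for Linear Classifiers

Vectors are written in bold, $[n]$ stands for $\{1,\ldots,n\}$, and $|\mathbf t|$ is the sum of the entries of a nonnegative vector $\mathbf t$.

### 2.1. Feature Deleting Adversaries

An *adversary* is a nonempty family $\mathcal F$ of subsets of $[n]$ that is closed under taking subsets. Let $\mathbf x^I$ denote $\mathbf x$ with the features in $I$ replaced by zero. Given a distribution $\mathcal D$ on $\{0,1\}^n\times\{\pm1\}$, the risk of a classifier $h$ is

$$\operatorname{risk}(h)=\Pr_{(\mathbf x,y)\sim\mathcal D}\big(\exists I\in\mathcal F:\ h(\mathbf x^I)\ne y\big).$$

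The *weighted* adversary of Dekel and Shamir is $\mathcal F=\{I:\sum_{j\in I}v_j\le N\}$. We take the values $v_j$ and the budget $N$ to be nonnegative integers written in binary.

A real-valued function classifies by its sign, and an output of zero counts as a mistake. We call $\mathcal D$ *realizable* by a class if some member of the class, the *target*, has zero risk.

A *learner* is a randomized algorithm that receives a description of $\mathcal F$ and i.i.d. examples from $\mathcal D$. It runs in time polynomial in $n$ and the description length, and outputs an arbitrary Boolean circuit $h$. It *attains risk* $\epsilon$ for a class if, on every realizable distribution, $\operatorname{risk}(h)\le\epsilon$ with probability at least $2/3$. A *weak learner* attains risk $1/2-\alpha$ for some constant $\alpha>0$. Note that one of the two constant classifiers always has risk at most $1/2$. By imposing a clock, we may assume that a learner outputs some circuit in polynomial time on every input.

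**Theorem 1.** *Linear classifiers have a weak learner against weighted adversaries if and only if* NP = RP. *The "only if" direction holds even when the learner is given the weight vector of the target.*

We prepare for the proof with three lemmas. The first hides an attack, the second extracts information from a learner, and the third specializes to linear classifiers.

### 2.2. Hiding the Deletions

Fix an integer matrix $A$ with $d$ rows and $B$ columns. Our instances consist of $B$ *blocks* of $K$ features each, followed by $dW$ *offset* features. Let $\mathbf u(\mathbf x)\in\mathbb Z^B$ count the ones in each block. The offset features encode a vector $\mathbf a(\mathbf x)\in\mathbb Z^d$, each coordinate being a $W$-bit number minus $2^{W-1}$. The *state* of $\mathbf x$ is

$$\psi(\mathbf x)=A\,\mathbf u(\mathbf x)+\mathbf a(\mathbf x).$$

This is an affine function of $\mathbf x$. Deleting a one from a block subtracts that block's column from the state.

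For $\mathbf s\in\mathbb Z^d$, let $X_{\mathbf s}$ be the distribution that fills the blocks with independent uniform bits and sets the offset so that $\psi(\mathbf x)=\mathbf s$. We always take the smallest $W$ that makes this possible for all the states in use.

We call $\mathbf s'$ *reachable* from $\mathbf s$ if $\mathbf s'=\mathbf s-A\mathbf t$ for some $\mathbf t\in\{0,1\}^B$ such that $\mathcal F$ contains every set made of one feature from each block in the support of $\mathbf t$.

**Lemma 1.** *If $\mathbf s'$ is reachable from $\mathbf s$, then for every classifier $h$ and label $y$,*

$$\Pr_{\mathbf z\sim X_{\mathbf s'}}\big(h(\mathbf z)=y\big)\ \ge\ \Pr_{\mathbf x\sim X_{\mathbf s}}\big(\forall I\in\mathcal F:\ h(\mathbf x^I)=y\big)-\frac{B}{\sqrt K}.$$

*Proof.* Draw $\mathbf x\sim X_{\mathbf s}$. In each block in the support of $\mathbf t$, delete a uniformly chosen one, and declare failure if the block has none.

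Consider one such block, and regard failure as a count of $-1$. The new number of ones is distributed as $\mathrm{Bin}(K,\frac12)-1$. Given a nonnegative count, the positions of the ones are uniform. The total variation distance from a uniform block is therefore the distance between $\mathrm{Bin}(K,\frac12)$ and its unit shift. By unimodality, this equals the largest binomial probability, which is at most $1/\sqrt K$. Over all blocks, the distance is at most $B/\sqrt K$.

If there is no failure, the attacked instance $\mathbf z$ has state $\mathbf s'$. Its offset is then the same function of its blocks as under $X_{\mathbf s'}$. Hence the event "failure or $h(\mathbf z)=y$" has probability at most $\Pr_{X_{\mathbf s'}}(h=y)+B/\sqrt K$. This event occurs whenever $h$ outputs $y$ on every attack on $\mathbf x$. ∎

Note that sampling from $X_{\mathbf s'}$ requires no knowledge of $\mathbf t$.

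### 2.3. Converting a Learner to a Solver

Fix a weak learner with advantage $\alpha$, and set $K=\lceil(4B/\alpha)^2\rceil$. A *puzzle* with range $R$ consists of a matrix $A$, an adversary of the kind that the learner handles, and states $\mathbf s_+,\mathbf s_-,\mathbf s_0,\ldots,\mathbf s_R$. It has *answer* $\theta\in\{0,\ldots,R\}$ if the following conditions hold.

- **(P1)** The distribution that draws a uniform label $y$ and then $\mathbf x\sim X_{\mathbf s_y}$ is realizable. Here $\mathbf s_y$ means $\mathbf s_+$ or $\mathbf s_-$, according to the label.
- **(P2)** The state $\mathbf s_\ell$ is reachable from $\mathbf s_+$ for all $\ell\ge\theta$, and from $\mathbf s_-$ for all $\ell<\theta$.

The answer is not part of the description of the puzzle.

**Lemma 2.** *Let $\mathbf t^\star\in\{0,1\}^k$ be unknown. Suppose that for every $Q\ge1$ and $\mathbf e\in\{0,\ldots,Q\}^k$, we can build a puzzle with range $kQ$ and answer $\mathbf e\cdot\mathbf t^\star$, in time polynomial in $Q$ and the input length. Then in polynomial time we can output a list that contains $\mathbf t^\star$ with probability at least $3/4$. Only one value of $Q$, polynomial in $k$, is used.*

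*Proof.* We first show how to list candidates for the answer of a puzzle. Run the learner on the distribution in (P1), and suppose that it succeeds. Let $\pi_y$ be the probability that its output $h$ is correct on every attack on an example with label $y$. Then $\pi_++\pi_-\ge1+2\alpha$.

For each $\ell$, compute by sampling an estimate $f_\ell$ of $\Pr_{X_{\mathbf s_\ell}}(h=+1)$. With probability at least $9/10$, all estimates are accurate to within $\alpha/4$. Lemma 1 and (P2) then give

$$f_\ell\ge\pi_+-\tfrac{\alpha}{2}\quad(\ell\ge\theta),\qquad f_\ell\le1-\pi_-+\tfrac\alpha2\le\pi_+-\tfrac{3\alpha}{2}\quad(\ell<\theta).$$

The interval $(\pi_+-3\alpha/2,\ \pi_+-\alpha/2]$ contains a multiple $\mu$ of $\alpha$, and $\mu\in(0,1]$ because $\pi_+\ge2\alpha$. For this $\mu$, the least $\ell$ with $f_\ell\ge\mu$ is $\theta$. Trying every multiple of $\alpha$ in $(0,1]$ gives at most $1/\alpha$ candidates, and they include $\theta$ with probability at least $1/2$.

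Repeat this $\lceil\log_2(8k)\rceil$ times and take the union. We obtain at most $L=\lceil\log_2(8k)\rceil/\alpha$ candidates, which miss $\theta$ with probability at most $1/(8k)$. The bound $L$ does not depend on the range.

Now set $Q=\lceil16kL^2\rceil$. We maintain at most $L$ candidate prefixes of $\mathbf t^\star$, starting with the empty one. In round $i$, extend each prefix by both bits. Draw $e_1,\ldots,e_i$ independently and uniformly from $\{0,\ldots,Q\}$, and set the other entries of $\mathbf e$ to zero. Two distinct extensions have the same inner product with $\mathbf e$ with probability at most $1/(Q+1)$. Thus some pair collides with probability at most $1/(8k)$, in which case we abort.

Otherwise, list the candidates for $\mathbf e\cdot\mathbf t^\star$ as above, and keep the extensions whose inner product is listed. At most $L$ survive. Over $k$ rounds, we abort or lose the true prefix with probability at most $1/4$. ∎

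We now build puzzles for linear classifiers. Let $\mathcal T\subseteq\mathbb Z_{\ge0}^k$ be nonempty and downward closed, with $|\mathbf t|\le k$ for all $\mathbf t\in\mathcal T$. In a *$\mathcal T$-adversary*, each feature is either undeletable or has a *type* in $[k]$. A set of typed features may be deleted exactly when its vector of type counts lies in $\mathcal T$.

We use the isolation lemma (Mulmuley et al., 1987). It states that if $\mathbf r$ is uniform in $[2k]^k$, then $\mathbf r\cdot\mathbf t$ has a unique maximizer over any fixed nonempty subset of $\{0,1\}^k$ with probability at least $1/2$.

**Lemma 3.** *Suppose that linear classifiers have a weak learner against $\mathcal T$-adversaries, whose descriptions we can compute in polynomial time. Suppose that we are given $\mathbf c\in\mathbb Z^k_{\ge0}$ and $S=\max_{\mathbf t\in\mathcal T}\mathbf c\cdot\mathbf t$ in binary, and that all maximizers lie in $\{0,1\}^k$. Then in polynomial time we can output a list that contains a maximizer with probability at least $3/8$.*

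*Proof.* We always list $\mathbf 0$, so assume that $\mathcal T\neq\{\mathbf 0\}$. Draw $\mathbf r$ as above and put $\mathbf c'=(2k^2+1)\mathbf c+\mathbf r$. Since $0\le\mathbf r\cdot\mathbf t\le2k^2$ on $\mathcal T$, every maximizer of $\mathbf c'$ also maximizes $\mathbf c$. With probability at least $1/2$, the maximizer $\mathbf t^\star$ of $\mathbf c'$ is unique. It is nonzero because $\mathbf c'$ is positive. The number $S'=\mathbf c'\cdot\mathbf t^\star$ has at most $2k^2+1$ possible values. We try them all, and analyze the correct one.

Given $\mathbf e$, let $R=kQ$ and $\theta=\mathbf e\cdot\mathbf t^\star$. Define

$$\mathbf p=2R\,\mathbf c'-\mathbf e,\qquad\mathbf q=2R\,\mathbf c'+\mathbf e.$$

All entries of both vectors are at least $R$. Every $\mathbf t\in\mathcal T\setminus\{\mathbf t^\star\}$ satisfies $\mathbf c'\cdot\mathbf t\le S'-1$ and $0\le\mathbf e\cdot\mathbf t\le R$. Therefore

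$$\max_{\mathcal T}\mathbf p\cdot\mathbf t=2RS'-\theta,\qquad\max_{\mathcal T}\mathbf q\cdot\mathbf t=2RS'+\theta,\tag{1}$$

and both maxima are attained at $\mathbf t^\star$.

We take $d=1$. For each $j\in[k]$ and $i\in\{0,\ldots,R\}$, create two blocks of type $j$. Block $(j,+,i)$ has matrix entry $p_j-i$, and block $(j,-,i)$ has entry $-(q_j-i)$. The offset features are undeletable. The states are

$$s_+=2RS',\qquad s_-=-2RS'-1,\qquad s_\ell=\ell.$$

None of this requires knowing $\mathbf t^\star$.

Deleting a feature of type $j$ lowers the state by at most $p_j$ and raises it by at most $q_j$. By Eq. (1), an attacked positive example has state at least $\theta$, and an attacked negative example has state at most $\theta-1$. The linear classifier

$$\psi(\mathbf x)-\theta+\tfrac12\tag{2}$$

thus has zero risk, which proves (P1).

For (P2), fix $j_0$ in the support of $\mathbf t^\star$. Use the block $(j_0,+,i)$, together with the blocks $(j,+,0)$ for the other $j$ in the support. This reaches $\theta+i$ from $s_+$. The corresponding negative blocks reach $\theta-1-i$ from $s_-$. As $i$ ranges over $\{0,\ldots,R\}$, all required states are covered. Lemma 2 completes the proof. ∎

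*Proof of Theorem 1.* We reduce from Exact Cover by 3-Sets (X3C), which is NP-complete (Garey & Johnson, 1979). The input is a list of triples $E_1,\ldots,E_k\subseteq[3u]$, and the question is whether some of them partition $[3u]$. We may assume that $k\ge u\ge1$. With $\beta=u+1$, set

$$v_j=\beta^{3u}+\sum_{i\in E_j}\beta^{i-1},\qquad N=u\beta^{3u}+\sum_{i=1}^{3u}\beta^{i-1}.\tag{3}$$

Let $\mathcal T=\{\mathbf t\in\mathbb Z_{\ge0}^k:\mathbf v\cdot\mathbf t\le N\}$. Since $N<(u+1)\beta^{3u}$, every $\mathbf t\in\mathcal T$ has $|\mathbf t|\le u$. No carries then occur when $\mathbf v\cdot\mathbf t$ is added in base $\beta$. It follows that $\mathbf v\cdot\mathbf t=N$ exactly when $\mathbf t$ is the indicator vector of an exact cover.

Every $\mathcal T$-adversary is a weighted adversary: give value $v_j$ to features of type $j$, and value $N+1$ to undeletable features. Run the algorithm of Lemma 3 with $\mathbf c=\mathbf v$ and $S=N$, and accept if the list contains an exact cover. We never accept a no-instance, and we accept a yes-instance with probability at least $3/8$. Hence NP = RP. The reduction knows every coefficient in Eq. (2) except the bias, so it can give the weight vector to the learner.

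Conversely, if NP = RP, then knapsack can be solved in randomized polynomial time. A learner then exists by the implication (b) ⇒ (c) of Thm. 2 below. ∎

## 3. Learning is as Hard as Attacking

We now move from knapsack budgets to general adversaries. Consider a family of adversaries in which "$I\in\mathcal F$" can be decided in polynomial time from the description of $\mathcal F$.

We call the family *closed under copies* if the following holds for each member $\mathcal F$. When $\mathcal T$ is the set of indicator vectors of $\mathcal F$, every $\mathcal T$-adversary belongs to the family, and its description can be computed in polynomial time. In words, we may add undeletable features, and we may replace a feature by several copies of which at most one can be deleted.

**Theorem 2.** *For such a family that is closed under copies, the following are equivalent.*

*(a) Linear classifiers have a weak learner.*

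*(b) Given $\mathcal F$ and an integer vector $\mathbf c$ in binary, a set $I\in\mathcal F$ maximizing $\sum_{j\in I}c_j$ can be found in randomized polynomial time.*

*(c) On every realizable distribution, a linear classifier with risk at most $\epsilon$ can be learned with probability $1-\delta$, in time polynomial in $n$, the description length, $1/\epsilon$ and $\log(1/\delta)$.*

*The implication (b) ⇒ (c) does not require closure under copies.*

*Proof.* Clearly (c) implies (a).

Assume (a), and let $\mathcal F$ have $k$ features. Replace the negative entries of $\mathbf c$ by zero; the corresponding features can be dropped from the final set. Let $S_i$ be the optimal value for the objective $\lfloor\mathbf c/2^i\rfloor$. Then $S_i=0$ once $i$ reaches the bit length of $\mathbf c$, and

$$2S_{i+1}\le S_i\le2S_{i+1}+k.$$

Given $S_{i+1}$, apply Lemma 3 with each of the $k+1$ possible values of $S_i$, and keep the best listed set that belongs to $\mathcal F$. Repetition makes the probability of missing an optimum exponentially small. Continuing down to $i=0$ proves (b).

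Assume (b). Draw $m$ examples and consider the system

$$y_i\Big(b+\sum_{j\notin I}w_jx_{i,j}\Big)\ge1\qquad\forall i\in[m],\ I\in\mathcal F.$$

A positive multiple of the target satisfies it. For rational $(\mathbf w,b)$, we find the most violated constraint of example $i$ by applying (b) to $c_j=y_iw_jx_{i,j}$, with denominators cleared and the success probability amplified. The ellipsoid method therefore finds a solution in polynomial time (Grötschel et al., 1988).

The losses of a linear classifier on $m$ examples are determined by the signs of at most $m2^n$ linear forms in $n+1$ variables. There are at most $(O(m2^n))^{n+1}$ such sign patterns, so the loss class has VC dimension $O(n^2)$. By the realizable VC bound (Blumer et al., 1989), $m=O\big((n^2\log(2/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples suffice. ∎

As an example, suppose that the deletable features are grouped into overlapping panels, and that at most one feature may be lost from each panel.

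**Corollary 1.** *Unless* NP = RP, *linear classifiers have no weak learner against panel adversaries, even when the target has polynomially bounded integer weights.*

*Proof.* Given an X3C instance, let $\mathcal T$ consist of the indicator vectors of collections of disjoint triples. A $\mathcal T$-adversary is a panel adversary with one panel for each element of $[3u]$. Apply Lemma 3 with $\mathbf c=\mathbf 1$ and $S=u$, and accept if an exact cover is listed. Every number in the construction is polynomial in $k$. ∎

The theorem also shows the limits of Thm. 1. Suppose that $N>0$ and that the target tolerates the budget $(1+\Delta)N$. Replace $v_j$ by $\lfloor nv_j/(\Delta N)\rfloor$ and $N$ by $\lfloor n/\Delta\rfloor$. The new adversary can delete every set of original value at most $N$, and no set of original value above $(1+\Delta)N$. Dynamic programming finds its optimal attack, so we can learn in time polynomial in $1/\Delta$ and the other parameters. For linear classifiers under a single budget, efficient learning is thus possible with any inverse-polynomial slack, and NP-hard without slack.

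## 4. Features of Equal Value

We next consider the adversary of Globerson and Roweis (2006), who may delete any $N$ features. Linear classifiers are learnable in this case, since the optimal attack is found by sorting. We show that this does not extend to simple nonlinear classes.

There are now no undeletable features, so we protect the offset by repetition. Replace each offset feature by $G$ identical features, and use their average in the definition of $\psi$. Lemmas 1 and 2 are unaffected. Deleting $N'$ of these features moves each coordinate of the state by at most $N'2^W/G$.

In both constructions below, all numbers, including $2^W$, are polynomially bounded. The target $g$ is a function of the state, with a polynomially bounded Lipschitz constant near the attainable states. For a suitable polynomial $G$, offset deletions therefore change $g$ by at most $1/4$. To prove realizability, it suffices to verify that $yg\ge1/2$ under attacks on the blocks.

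### 4.1. Quadratic Classifiers

**Theorem 3.** *Unless* NP = RP, *quadratic classifiers have no weak learner against adversaries with equal feature values. This holds even when the target has polynomially bounded integer coefficients, all known to the learner except the constant term.*

*Proof.* Take a yes-instance of X3C and draw $\mathbf r$ uniformly from $[2k]^k$. With probability at least $1/2$, a unique exact cover $\mathbf t^\star$ maximizes $\mathbf r\cdot\mathbf t$. We try all $O(k^2)$ possible values $\rho$ of the maximum. Let $H\mathbf t=\mathbf b$ be the system stating that each element is covered once and that $\mathbf r\cdot\mathbf t=\rho$. For the correct $\rho$, its only nonnegative integer solution is $\mathbf t^\star$.

We build a puzzle with range $R=kQ$, answer $\theta=\mathbf e\cdot\mathbf t^\star$ and budget $N=u$. A state has the form $(\lambda,\boldsymbol\sigma^+,\boldsymbol\sigma^-,\tau)$, where $\lambda$ and $\tau$ are scalars. Let $H_j$ be column $j$ of $H$. For $j\in[k]$ and $0\le i\le R$, the blocks $(j,+,i)$ and $(j,-,i)$ have the columns

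$$(1,\,H_j,\,\mathbf 0,\,-e_j-i)\qquad\text{and}\qquad(-1,\,\mathbf 0,\,H_j,\,-e_j+i).$$

The states are

$$\mathbf s_+=(u,\mathbf b,\mathbf 0,0),\qquad\mathbf s_-=(-u,\mathbf 0,\mathbf b,-1),\qquad\mathbf s_\ell=(0,\mathbf 0,\mathbf 0,\ell).$$

The choice of blocks made in Lemma 3 reaches $\tau=\theta+i$ from $\mathbf s_+$ and $\tau=\theta-1-i$ from $\mathbf s_-$, with all other coordinates zero. This proves (P2).

Let $U$ be a polynomial bound on the absolute value of every coordinate of every state attainable from $\mathbf s_\pm$. Put $M=U+R+1$ and $M'=M(dU^2+1)$. The target is

$$g=M'\lambda+M\big(\|\boldsymbol\sigma^+\|_2^2-\|\boldsymbol\sigma^-\|_2^2\big)+\tau-\theta+\tfrac12,$$

which is quadratic in $\mathbf x$.

Consider an attack on a positive example. Let $t_j^\pm$ count the ones deleted from the blocks $(j,\pm,\cdot)$. Then $\lambda=u-|\mathbf t^+|+|\mathbf t^-|\ge0$, and there are three cases.

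- If $\lambda\ge1$, then $g\ge M'-MdU^2-U-R\ge1$.
- If $\lambda=0$ and $\boldsymbol\sigma^+\ne\mathbf 0$, the budget forces $\mathbf t^-=\mathbf 0$. Thus $\boldsymbol\sigma^-=\mathbf 0$ and $g\ge M-U-R\ge1$.
- If $\lambda=0$ and $\boldsymbol\sigma^+=\mathbf 0$, then $\mathbf t^-=\mathbf 0$ and $\mathbf t^+=\mathbf t^\star$. Thus $\tau\ge\theta$ and $g\ge1/2$.

For a negative example, $\lambda\le0$, and the same cases apply with the signs exchanged. The first two give $g\le-M+U+1/2\le-1/2$. The third gives $\tau\le\theta-1$, so again $g\le-1/2$. This proves (P1), and multiplying $g$ by $2G^2$ makes its coefficients integers.

Lemma 2 now finds an exact cover with probability at least $3/8$. As before, we accept only after verifying a cover. ∎

### 4.2. Networks with a Budget Gap

**Theorem 4.** *Fix any constant $\Lambda\ge1$. Unless* NP = RP, *no learner attains risk $1/5$ against $N$ deletions on all distributions for which a ReLU network with one hidden layer has zero risk against $\Lambda N$ deletions. This holds even when the network has at most $n$ hidden units and is one of two networks known to the learner.*

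*Proof.* We use a result of Bellare et al. (1993), in the form stated by Arora et al. (1997). For each constant $c>1$, a formula can be mapped in polynomial time to a set system and an integer $N$ with the following property. If the formula is satisfiable, there is an exact cover with $N$ sets. Otherwise, every cover has at least $cN$ sets.

Apply this with $c=\Lambda+1$ to two formulas $\varphi_+$ and $\varphi_-$, obtaining the integers $N_+$ and $N_-$. Take $N_-$ disjoint copies of the first system and $N_+$ of the second, so that both have the parameter $N=N_+N_-$.

A state $(\boldsymbol\sigma^+,\boldsymbol\sigma^-)$ has one coordinate for each element of the two systems. Each set has one block, whose column is its incidence vector. Let $K=(20B)^2$, $\mathbf s_+=(\mathbf 1,\mathbf 0)$ and $\mathbf s_-=(\mathbf 0,\mathbf 1)$, and draw examples as in (P1).

Suppose that exactly one formula, $\varphi_\xi$, is satisfiable, where $\xi\in\{\pm1\}$. Consider the network

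$$g=\sum_i\max\{\sigma_i^+,0\}-\sum_i\max\{\sigma_i^-,0\}+\frac\xi2.$$

Deletions from the blocks can only decrease coordinates. An example with label $\xi$ therefore always has $\xi g\ge1/2$. For an example with label $-\xi$, any $\Lambda N$ deletions leave some element of its system uncovered, so $-\xi g\ge1/2$. Thus $g$ has zero risk against $\Lambda N$ deletions.

If $h$ has risk at most $1/5$, it withstands $N$ deletions on at least $3/5$ of the examples with label $\xi$. The exact cover makes the zero state reachable from $\mathbf s_\xi$. Lemma 1 gives

$$\Pr_{X_{\mathbf 0}}(h=\xi)\ge\tfrac35-\tfrac1{20}=0.55.$$

One run of the learner, followed by a majority vote over a constant number of samples from $X_{\mathbf 0}$, thus finds $\xi$ with probability at least $0.6$. Repetition makes the error exponentially small.

Given a satisfiable formula, apply this procedure to the two restrictions of its first variable, and continue with the selected one. If both restrictions are satisfiable, either choice will do. With high probability we arrive at a satisfying assignment, which we verify. Hence NP = RP. ∎

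## 5. Revealing the Missing Features

So far, a deleted feature has looked like a zero. In many applications the classifier knows which measurements are missing, so we now let it receive the pair $(\mathbf x^I,I)$. The set $I$ exposes the adversary's solution. We get around this by giving each example its own X3C instance, so that solving the test instance is of no use for the training instances.

**Theorem 5.** *Suppose that instances lie in $\{-1,0,1\}^n$ and that the learned classifier is told the deleted set. If a learner attains risk $1/5$ for linear classifiers against weighted adversaries, then* NP ⊆ P/poly.

*Proof.* Fix $u$, let $E_1,\ldots,E_k$ be all the triples in $[3u]$, and define $\mathbf v$ and $N$ by Eq. (3). An X3C instance is now a set $\varphi\subseteq[k]$.

An example with label $y$ that *carries* $\varphi$ has $k$ blocks of $K=100u^2+1$ features. Block $j$ contains independent uniform signs if $j\in\varphi$, and zeros otherwise. Its features have value $v_j$. Let $\psi$ be the sum of the block entries, weighted by their values, plus a binary-encoded offset whose features have value $N+1$. The offset is set so that $\psi=yN$.

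An attack lowers $y\psi$ by at most $N$. Equality requires deleting entries equal to $y$ of total value exactly $N$, which gives an exact cover within $\varphi$. After any attack, we thus have $y\psi\ge0$, and $y\psi\ge1$ if $\varphi$ is a no-instance.

Fix an exact cover for each yes-instance $\varphi$, and define a distribution $Z_\varphi$ as follows. Fill the blocks as above, delete one uniform position in each block of the cover, and set the offset so that $\psi=0$. The deleted set is included in the output.

Compare this with attacking an example with label $y$ by deleting a uniformly chosen entry equal to $y$ in each block of the cover. As in Lemma 1, it suffices to compare the number of remaining entries equal to $y$ in each block. This number is $\mathrm{Bin}(K-1,\frac12)$ under $Z_\varphi$, and $\mathrm{Bin}(K,\frac12)-1$ under the attack. The latter is an equal mixture of the former and its unit shift. So for either label, the attacked example is within total variation distance $u/(2\sqrt{K-1})=1/20$ of $Z_\varphi$.

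Now let $P_{\rm yes}$ and $P_{\rm no}$ be arbitrary distributions on yes-instances and no-instances. For $\xi\in\{\pm1\}$, let $\mathcal D_\xi$ draw a uniform label $y$. The example carries $\varphi\sim P_{\rm yes}$ if $y=\xi$, and $\varphi\sim P_{\rm no}$ otherwise. The linear classifier $\psi+\xi/2$ has zero risk on $\mathcal D_\xi$.

Let $Z$ be the mixture of the $Z_\varphi$ over $\varphi\sim P_{\rm yes}$. It does not depend on $\xi$. A classifier with risk at most $1/5$ on $\mathcal D_\xi$ outputs $\xi$ on $Z$ with probability at least $0.55$. Consider the test that runs the learner and takes a majority vote of its output over a constant number of draws from $Z$. On $\mathcal D_\xi$, this test returns $\xi$ with probability at least $0.6$.

Let $m=\mathrm{poly}(u)$ bound the number of training examples. Switch their distribution from $\mathcal D_+$ to $\mathcal D_-$, one example at a time. Some step changes the probability of returning $+1$ by at least $1/(5m)$. By averaging, we can preserve this gap while fixing everything except the X3C instance carried by that example. This includes its label and random signs, the other examples, the learner's coins and the draws from $Z$. After negating the output if necessary, we obtain a $\{0,1\}$-valued circuit $C$ with

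$$\mathbb E_{P_{\rm yes}}[C]-\mathbb E_{P_{\rm no}}[C]\ge\frac1{5m}.\tag{4}$$

Its size is bounded by a polynomial in $u$ that does not depend on $P_{\rm yes}$ or $P_{\rm no}$.

Consider the finite game in which one player picks a circuit of this size, and the other picks a yes-instance $\varphi$ and a no-instance $\varphi'$. The payoff is $C(\varphi)-C(\varphi')$. By Eq. (4) and the minimax theorem, some distribution over circuits has expected payoff at least $1/(5m)$ against every pair. By Hoeffding's bound, there are $O(km^2)$ circuits whose average approximates $\mathbb E_C[C(\varphi)]$ to within $1/(15m)$ for all $2^k$ instances. Comparing this average with a fixed threshold decides X3C with a circuit of polynomial size. ∎

## 6. Conclusions

Unless NP = RP, the weighted feature deletion problem admits no efficient learner with nontrivial risk, even when a perfectly robust linear classifier exists. Some relaxation, such as a margin or slack in the budget, is therefore necessary, and a richer output classifier cannot replace it. For linear classifiers and adversaries closed under copies, efficient learning is equivalent to efficient attack.

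We have not shown that Thms. 4 and 5 hold for every constant risk below $1/2$, or that the assumption in Thm. 5 can be weakened to NP ≠ RP. Both questions remain open.
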